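\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{Span}

\title{\bf Terminal Embeddings for Flats:\\ Random Projection is Nearly Optimal for Projective Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

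\begin{document}
\maketitle

\begin{abstract}
Projective clustering asks for $k$ flats of dimension $j$ that minimize the sum of the $z$-th powers of the distances from $n$ points in $\R^d$ to their nearest flat. It contains $(k,z)$-clustering ($j=0$) and subspace approximation ($k=1$). Our main result is that, for every constant $z\ge1$, a Gaussian projection to
\[
O\left(\eps^{-2}(j+1)\left(\min\{j,k\}+\log(k/\eps)\right)\right)
\]
dimensions is a \emph{terminal embedding for flats}. Every $j$-flat on either side of the projection has a nearly isometric copy on the other side. Distances between data points and points of the flat are preserved up to a factor $1\pm\eps$ and an additive error whose total is negligible compared to the optimal cost. In particular, the cost of every partition of the data is preserved in a dimension independent of $n$ and $d$.

Compared to the results of Charikar and Waingarten, the dimension for subspace approximation drops from $\tilde O(\eps^{-3}j^2)$ to $O(\eps^{-2}j\log(1/\eps))$. For $k$ lines it drops from about $\eps^{-3}k\log\log n$ to $O(\eps^{-2}\log(k/\eps))$. With $O(\eps^{-2}(j+1)\log n)$ dimensions there is no additive error, which extends the theorem of Narayanan and Nelson from points to flats. The proof connects terminal embeddings to determinantal point processes and uses no coresets. We also prove a lower bound of $\Omega(\eps^{-2}j(\min\{j,k\}+\log k))$, so only the term $\log(1/\eps)$ could be improved.
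\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

This paper is about dimension reduction for the problem of fitting flats to points in $\R^d$.

\paragraph{Projective clustering in $\R^d$.}
A \emph{$j$-flat} is an affine subspace of dimension at most $j$. A \emph{dataset} $X$ consists of points $x_1,\dots,x_n\in\R^d$, possibly repeated, with weights $w_1,\dots,w_n>0$. For $z\geq1$ and a nonempty closed set $C$, let
\[
\cost_z(X,C):=\sum_{i\in[n]}w_i\cdot d^z(x_i,C),
\]
where $d(\cdot,\cdot)$ is the Euclidean distance. The \emph{$(k,j,z)$-projective clustering} problem is to minimize this cost over unions $C$ of $k$ $j$-flats. We denote the minimum by $\OPT_z$. Equivalently, one minimizes
\[
\cost_z(X,\calP):=\sum_{q\in[k]}\ \min_{j\text{-flat }F}\ \sum_{i\in P_q}w_i\cdot d^z(x_i,F)
\]
over partitions $\calP=(P_1,\dots,P_k)$ of $[n]$, where parts may be empty. The case $j=0$ is $(k,z)$-clustering, which includes $k$-median and $k$-means. The case $k=1$ is subspace approximation, which includes principal component analysis. The case $j=1$ is $k$-line clustering.

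\paragraph{Terminal embeddings.}
A terminal embedding~\cite{EFN17} preserves the distance from each data point to every point of the ambient space. Narayanan and Nelson~\cite{NN19} showed that a Johnson--Lindenstrauss projection to $O(\eps^{-2}\log n)$ dimensions extends to such an embedding. Huang and Vishnoi~\cite{HV20} used this fact in their dimension-free coresets for $(k,z)$-clustering, and it is now a standard tool. The extension is not linear, however, and does not send flats to flats. The following definition describes what projective clustering needs. We regard $\R^m$ as a coordinate subspace of $\R^{m'}$ when $m\le m'$.

\begin{definition}[\bf Terminal embedding for flats]\label{def:terminal}
Let $X$ be a dataset in $\R^d$ and let $x_1',\dots,x_n'\in\R^m$. The map $x_i\mapsto x_i'$ is an $\eps$-terminal embedding for $j$-flats with slack $\zeta\ge0$ if the following holds. For every $j$-flat $F\subseteq\R^d$ there are an affine map $\phi_F:F\to\R^{m+j+1}$ and numbers $h_1,\dots,h_n\ge0$ with $\sum_i w_ih_i^z\le\zeta$ such that
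\[
\left|d(x_i',\phi_F(y))-d(x_i,y)\right|\le\eps\cdot d(x_i,y)+h_i\qquad\text{for all }i\in[n],\ y\in F.
\]
The embedding is two-way if the same holds with the roles of $(x_i,\R^d)$ and $(x_i',\R^m)$ exchanged.
\end{definition}

\noindent
Letting $y$ tend to infinity shows that $\phi_F$ preserves distances inside $F$ up to a factor $1\pm\eps$. The usual notion is the case $j=0$, $\zeta=0$.

Two questions about this definition arise from~\cite{HV20}. First, that paper proposes to apply terminal embeddings to subspace approximation~\cite[Section 5.5]{HV20}, which calls for the case $j\ge1$. Second, it asks whether a projection to $O(\eps^{-2}\log(k/\eps))$ dimensions has a companion map on center sets that preserves all costs, for a dataset and for a weighted sample of it at once~\cite[Section 7]{HV20}. This calls for a dimension independent of $n$. Behind both is a basic problem: how many random dimensions does it take to preserve the geometry of shape fitting? Nearly tight answers were known for $j=0$~\cite{MMR19} and for $k=1$, $z=2$~\cite{CEMMP15}. The general method of Charikar and Waingarten~\cite{CW22} goes through coresets, and projective clustering does not have small coresets in general (see~\cite{HP04}).

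\subsection{Our contributions}

We construct terminal embeddings for flats and determine the target dimension for all $j$ and $k$, up to a $\log(1/\eps)$ term. Throughout, a \emph{Gaussian projection} is a matrix $G\in\R^{m\times d}$ with independent $N(0,1/m)$ entries.

\begin{theorem}[\bf Informal, see Theorem~\ref{thm:main} and Corollary~\ref{cor:costs}]\label{thm:informal}
Let $z\ge1$ be constant. For every dataset, a Gaussian projection to
\[
m=O\left(\eps^{-2}(j+1)\left(\min\{j,k\}+\log(k/\eps)\right)\right)
\]
dimensions is, with probability $0.99$, a two-way $\eps$-terminal embedding for $j$-flats with slack $\eps^z\OPT_z/k$. Consequently, it preserves the cost of every partition up to a factor $1\pm O(\eps)$. With $m=O(\eps^{-2}(j+1)\log n)$, the slack is zero.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Target dimension of a random projection, for constant $z$ and, except in the first row, $j\ge1$. The results of~\cite{CW22} concern the optimal cost only.}\label{tab}
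\begin{tabular}{cc|c|c}
\toprule
& Reference & Problem & Target dimension\\
\midrule
Upper bounds & \cite{MMR19} & $j=0$ & $O(\eps^{-2}\log(k/\eps))$\\
\cline{2-4}
& \cite{CW22} & $k=1$ & $\tilde O(\eps^{-3}j^2)$\\
& This paper & $k=1$ & $O(\eps^{-2}j\log(1/\eps))$\\
\cline{2-4}
& \cite{CW22} & $j=1$ & $O(\eps^{-3}(k\log\log n+\log(1/\eps)))$\\
& This paper & $j=1$ & $O(\eps^{-2}\log(k/\eps))$\\
\cline{2-4}
& \cite{CEMMP15} & $z=2$ & $O(\eps^{-2}jk)$\\
& \cite{KR15} & general & $\tilde O(\eps^{-3}j^2)\cdot\log n$\\
& This paper & general & $O(\eps^{-2}j(\min\{j,k\}+\log(k/\eps)))$\\
\midrule
Lower bound & This paper & general & $\Omega(\eps^{-2}j(\min\{j,k\}+\log k))$\\
\bottomrule
\end{tabular}
\end{table}

\noindent
Table~\ref{tab} lists the earlier bounds. To our knowledge, no bound independent of $n$ was known for $z\ne2$ once $j\ge1$ and $k\ge2$. For $z=2$, the bound independent of $n$ was linear in $k$, whereas ours is logarithmic in $k$ for fixed $j$. For $j=0$, the statement about partitions is the theorem of Makarychev, Makarychev and Razenshteyn~\cite{MMR19}.

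Since $\phi_F$ acts on every point of $F$, it also transports any shape contained in $F$, such as a polytope, a curve or a finite set. A solution found after projection can be lifted back by convex optimization (Corollary~\ref{cor:costs}). The zero-slack embedding transfers coresets from low to high dimension, as proposed in~\cite{HV20} (Remark~\ref{rem:coreset}). We also answer the second question above, for every sample drawn independently of the projection (Corollary~\ref{cor:two}).

For large $k$ our bound contains a term $j^2$, although $j\log(1/\eps)$ suffices for a single flat. This term is necessary.

\begin{theorem}[\bf Informal, see Theorem~\ref{thm:lower}]
Let $j\ge1$ and $z\ge1$. A Gaussian projection that preserves the cost of every partition up to a factor $1\pm\eps$ needs $\Omega(\eps^{-2}j(\min\{j,k\}+\log k))$ dimensions. For $k\ge3$, so does every random linear map chosen independently of the data.
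\end{theorem}

\noindent
We do not know whether the term $\log(1/\eps)$ is needed, nor whether the term $j^2$ is needed when only the optimal cost has to be preserved.

\subsection{Other related works}

Terminal embeddings with distortion $1+\eps$ were first obtained by Mahabadi et al.~\cite{MMMR18}. We follow that paper and~\cite{NN19} in finding the image of a query by a minimax argument and in using extra coordinates to correct its length. Chiclana, Iwen and Roach~\cite{CIR24} treat infinite sets of terminals by means of Gaussian width, still for point queries. Magen~\cite{Mag07} preserves distances to flats that are spanned by data points. Sohler and Woodruff~\cite{SW18} give a data-dependent reduction for all shapes contained in a low-dimensional subspace. Random projections have also been studied for discrete centers~\cite{JKSSY25} and for min-sum clustering~\cite{DK26}. The coreset bounds of~\cite{HV20} have since been sharpened; see~\cite{HLW24,HHLX26} for clustering and~\cite{LMW26} for subspace approximation.

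\section{Our notions of profile distance and soft span}\label{sec:notions}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. The $r$-th row of a matrix $E$, viewed as a column vector, is $E_r$, and $e_r$ is the $r$-th standard basis vector. A $j$-flat lies in a linear subspace of dimension at most $t:=j+1$, so we mostly work with linear subspaces.

\paragraph{Profile distance.}
The first notion compares two matrices whose rows may lie in different spaces.

\begin{definition}[\bf Profile distance]\label{def:profile}
For matrices $E,E'$ with $N$ rows each, let $\Delta_t(E,E')$ be the larger of
\[
\Big(\sum_{r\in[N]}(\|E_r\|-\|E'_r\|)^2\Big)^{1/2}
\qquad\text{and}\qquad
\sup_{Z\in\R^{N\times t},\ \|Z\|_F\le1}\Big|\,\|E^\top Z\|_*-\|E'^\top Z\|_*\Big|.
\]
\end{definition}

\noindent
The function $\Delta_t$ is symmetric, satisfies the triangle inequality, and does not change when zero columns are appended. We have $|\|E\|_F-\|E'\|_F|\le\Delta_t(E,E')$. If $E$ and $E'$ have the same shape, then $\Delta_t(E,E')\le\|E-E'\|_F$, because $\|Y^\top Z\|_*\le\|Y\|_F\|Z\|_F$.

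\paragraph{Anchors and soft spans.}
To remove the dependence on $n$, we allow a few points to be moved to a reference solution.

\begin{definition}[\bf Anchored dataset]
An anchoring of $X$ consists of linear subspaces $W_1,\dots,W_k$ of dimension at most $t$, points $a_1,\dots,a_n\in\bigcup_qW_q$, a probability vector $\mu\in\R^n$, and a number $\beta\in(0,1/2)$. We put
\begin{align*}
\Theta&:=\Big\{\theta\in[0,1]^n:\ \textstyle\sum_i\mu_i\theta_i\le\beta,\ \text{ and }\theta_i=0\text{ whenever }\mu_i>\beta\Big\},\\
\Lambda&:=t\min\{t,k\}+t\log k+t\log\left(2+\min\{n/t,1/\beta\}\right).
\end{align*}
Given $G$, we also put $\rho_i:=\max\{\|x_i-a_i\|,\|G(x_i-a_i)\|\}$.
\end{definition}

\noindent
The set $\Theta$ is convex and compact. One should think of $\theta_i$ as the fraction of $x_i$ that is moved to its anchor $a_i$.

For a matrix $A$, let $K_A:=I-(I+AA^\top)^{-1}$. The diagonal entries of $K_A$ are the ridge leverage scores of $A$~\cite{AM15,CMM17}. Minimizing a quadratic function gives
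\begin{equation}\label{eq:ridge}
(K_A)_{rr}=\min_c\ \|c\|^2+\|A^\top(e_r-c)\|^2 .
\end{equation}

\begin{definition}[\bf Admissible matrices and soft spans]\label{def:soft}
Fix an anchored dataset. Consider a matrix $A$ in which each row is designated either as a data row with a label $i\in[n]$, and is then a multiple of $x_i$, or as an anchor row with a label $q\in[k]$, and then lies in $W_q$. We call $A$ admissible if
\[
\tr K_A\le2t\qquad\text{and}\qquad\sum_{\text{data rows }r\text{ with label }i}(K_A)_{rr}\le\frac{2t\mu_i}{\beta}\quad\text{for all }i\in[n].
\]
For a linear subspace $H\subseteq\R^d$, the soft span over $H$ is
\[
T(H):=\left\{v:\ v\in A^\top c+H\text{ for some admissible }A\text{ and some }c\text{ with }\|c\|^2+\|v\|^2\le1\right\}.
\]
\end{definition}

\noindent
This is a symmetric subset of the unit ball, and it does not depend on $G$. We define
\[
D(H):=\sup_{v\in T(H)}\big|\|Gv\|-\|v\|\big|.
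\]
By scaling, for every admissible $A$, every $c$ and every $v\in A^\top c+H$,
\begin{equation}\label{eq:scaled}
\big|\|Gv\|-\|v\|\big|\le D(H)\cdot\sqrt{\|c\|^2+\|v\|^2}.
\end{equation}

\begin{example}
Let $x_i=e_i$, let all $W_q$ be $\{0\}$, let $\mu$ be uniform and let $\beta<1/n$. Then $T(\{0\})$ is the union of the axis-parallel ellipsoids whose squared semi-axes are below $1$ and sum to at most $2t$. Its closure contains all $2t$-sparse unit vectors, as well as shorter vectors of larger support.
\end{example}

\section{Prior results on random projections and determinantal processes}

We use two known results. The first bounds the distortion of a set by its Gaussian width.

\begin{theorem}[\bf Matrix deviation inequality~\cite{Sch06,LMPV17}]\label{thm:deviation}
There is an absolute constant $C_0$ such that the following holds. Let $T$ be a symmetric subset of the unit ball of $\R^d$, let $g\sim N(0,I_d)$, and let $s\ge0$. With probability at least $1-2e^{-s^2}$, a Gaussian projection satisfies
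\[
\sup_{v\in T}\big|\|Gv\|-\|v\|\big|\le\frac{C_0}{\sqrt m}\Big(\Ex\sup_{v\in T}\langle g,v\rangle+s\Big).
\]
\end{theorem}

\noindent
In the second, $L_S$ is the principal submatrix of $L$ indexed by $S$, and $\det L_\emptyset=1$.

\begin{theorem}[\bf Determinantal point processes, see~{\cite[Section 2]{KT12}}]\label{thm:dpp}
Let $L$ be a positive semidefinite matrix. Then $\sum_S\det L_S=\det(I+L)$. Let $S$ be a random set drawn with probability $\det L_S/\det(I+L)$, and let $K=I-(I+L)^{-1}$. Then $\Pr[S\supseteq S_0]=\det K_{S_0}$ for every $S_0$. In particular, $\Ex|S|=\tr K$ and, by Hadamard's inequality, $\Pr[S\supseteq S_0]\le\prod_{r\in S_0}K_{rr}$.
\end{theorem}

\section{Technical overview}

\paragraph{From flats to least squares.}
Write the query as $\{Vy:y\in\R^t\}$. We seek $V'$ with $\|Gx_i-V'y\|\approx\|x_i-Vy\|$ for all $i$ and $y$. With $t$ extra coordinates, this is a convex feasibility problem. By duality, it is enough to satisfy one weighted combination of the constraints at a time. Such a combination defines a weighted least squares problem, in which the points $x_i$ are regressed on the vectors $y$. Let $E$ be its residual matrix. We show that the combination can be satisfied if $E$ and $EG^\top$ are close in profile distance (Lemma~\ref{lm:align}). The exponent $z$ plays no role in this step. The difficulty is that the weights and the vectors $y$ are chosen after $G$.

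\paragraph{Why sparse approximation is not enough.}
The arguments of~\cite{KR15,CW22} approximate a solution inside the span of a few data points and take a union bound over these spans. The number of points needed grows with $1/\eps$, so the exponent of $1/\eps$ exceeds $2$. The union bound also costs a factor $\log n$, unless the points come from a coreset.

\paragraph{Soft spans have small width.}
We do not approximate the residuals. The vectors whose lengths matter lie in soft spans, so we only need the Gaussian width of a soft span (Lemma~\ref{lm:width}). For a fixed matrix $A$, the relevant set is an ellipsoid. The square of its support function at $g$ is \emph{exactly} the expected squared length of the projection of $g$ onto the span of a determinantal sample of rows of $A$. This sample has at most $2t$ rows on average, whatever $\eps$ is. For admissible $A$, its law is dominated by one fixed product measure. A change of measure then bounds all the ellipsoids at once.

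\paragraph{Removing the dependence on $n$.}
An arbitrary regression problem need not give an admissible matrix, since a point with small $\mu_i$ may have large leverage. We move such points to their anchors on the optimal flats. A similar step is used in~\cite{MMR19}, where badly distorted points are moved to optimal centers. Moving points changes the scores of the others, so we choose the fractions to move by a fixed point argument (Lemma~\ref{lm:move}). If $\mu_i$ is the share of $x_i$ in the optimal cost, the total movement is negligible.

\paragraph{Dimension lower bounds.}
If the data lie on $k-1$ subspaces, the remaining cluster can be any subset of the data. This forces the projection to preserve the length of every sum of $j+1$ vectors from these subspaces. The squared Gaussian width of the unit vectors of this form is of order $j(\min\{j,k\}+\log k)$.

\section{Our embedding and main theorem}

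\begin{theorem}[\bf Terminal embedding for flats]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $X$ be a dataset of $n$ points in $\R^d$, and let $\eps,\delta\in(0,1/2)$, $z\ge1$, $k\ge1$, $j\ge0$ and $t=j+1$. With probability at least $1-\delta$, the map $x_i\mapsto Gx_i$ is a two-way $\eps$-terminal embedding for $j$-flats
\begin{enumerate}
\item with slack $\eps^z\OPT_z/k$, if $m\ge C\eps^{-2}\left(t\min\{t,k\}+t\log k+tz\log\frac1\eps+\log\frac1\delta\right)$;
\item with slack $0$, if $m\ge C\eps^{-2}\left(t\log(2+\frac nt)+\log\frac1\delta\right)$.
\end{enumerate}
In both directions $\OPT_z$ refers to $X$, and the maps $\phi_F$ are restrictions of linear maps.
\end{theorem}

\noindent
By the last assertion, our results also apply when flats must pass through the origin.

\subsection{Proof of the main Theorem~\ref{thm:main}}

Both parts follow from the next theorem, which involves neither $z$ nor the weights.

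\begin{theorem}[\bf Embedding an anchored dataset]\label{thm:anchored}
Fix an anchored dataset and $\eps,\delta\in(0,1/2)$. Let $m\ge C'\eps^{-2}(\Lambda+\log\frac1{\beta\delta})$, where $C'$ is a sufficiently large absolute constant. With probability at least $1-\delta$, the following holds both for $(u_i,u_i',b,b')=(x_i,Gx_i,d,m)$ and for $(u_i,u_i',b,b')=(Gx_i,x_i,m,d)$.

For every $V\in\R^{b\times t}$ there are $V'\in\R^{(b'+t)\times t}$ and $\theta\in\Theta$ such that, for all $i\in[n]$ and $y\in\R^t$,
\begin{equation}\label{eq:anchored}
\Big|\|u_i'-V'y\|^2-\|u_i-Vy\|^2\Big|\le\eps\|u_i-Vy\|^2+\frac{144}{\eps}\,\theta_i\rho_i^2 .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Theorem~\ref{thm:anchored} with failure probability $\delta/2$, to an anchoring specified below. Given a $j$-flat $F$ in either space, choose $V$ with column space $\Span(F)$, and let $V',\theta$ satisfy~\eqref{eq:anchored}. Taking square roots gives
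\[
\big|\|u_i'-V'y\|-\|u_i-Vy\|\big|\le\eps\|u_i-Vy\|+h_i,\qquad h_i:=12\rho_i\sqrt{\theta_i/\eps}.
\]
Scaling $y$ shows that $V'y=0$ whenever $Vy=0$. Hence $\phi_F(Vy):=V'y$ is a well-defined linear map. It remains to bound $\sum_iw_ih_i^z$.

For part 2, use the single subspace $W_1=\{0\}$, the uniform vector $\mu$, and $\beta=1/(3n)$. Then $\Theta=\{0\}$, so all $h_i$ vanish. The condition on $m$ holds because $\log(1+n)\le t\log(2+n/t)$.

For part 1, let $W_1,\dots,W_k$ be the linear spans of the flats of an optimal solution. Let $a_i$ be a point of these flats nearest to $x_i$, and put
\[
\mu_i:=\frac{w_i\|x_i-a_i\|^z}{\OPT_z},\qquad \beta:=\frac1{k^2}\Big(\frac{\eps^{3/2}}{36}\Big)^{2z}.
\]
Since $\log(1/\beta)=O(\log k+z\log(1/\eps))$, the condition on $m$ holds. If $\OPT_z=0$, we take any $\mu$; then all $\rho_i$ vanish and we are done.

Otherwise, let $\xi_i:=\rho_i/\|x_i-a_i\|$, with $\xi_i:=1$ if $x_i=a_i$. Gaussian concentration gives $\Pr[\xi_i>1+s]\le e^{-ms^2/2}$ for $s>0$. As $m$ is a large multiple of $z+\log(1/\delta)$,
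\[
\Ex\left[\xi_i^{2z}\mathbf 1\{\xi_i>2\}\right]\le\sum_{\nu\ge1}(\nu+2)^{2z}e^{-m\nu^2/2}\le\sum_{\nu\ge1}(9^ze^{-m/2})^\nu\le\delta/2 .
\]
By Markov's inequality, $\sum_i\mu_i\xi_i^{2z}\le4^z+1\le9^z$ with probability at least $1-\delta/2$. On this event, for every $\theta\in\Theta$,
\begin{align*}
\sum_iw_ih_i^z&=(12/\sqrt\eps)^z\,\OPT_z\cdot\sum_i\mu_i\theta_i^{z/2}\xi_i^z&&(\text{Defn. of }\mu)\\
&\le(12/\sqrt\eps)^z\,\OPT_z\cdot\sqrt\beta\cdot3^z&&(\text{Cauchy--Schwarz and }\theta_i^z\le\theta_i)\\
&=\eps^z\OPT_z/k.&&(\text{Defn. of }\beta)\qedhere
\end{align*}
\end{proof}

\subsection{Embedding an anchored dataset: proof of Theorem~\ref{thm:anchored}}

We need three lemmas. The first is the main technical lemma, and is proved in Section~\ref{sec:width}.

\begin{lemma}[\bf Soft spans have small width]\label{lm:width}
Let $H$ be a linear subspace of dimension at most $t$ and let $g\sim N(0,I_d)$. Then $\Ex\sup_{v\in T(H)}\langle g,v\rangle=O(\sqrt\Lambda)$.
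\end{lemma}

\noindent
We say that $G$ is \emph{$\eta$-good} if
\begin{equation}\label{eq:good}
D(W_q)\le\eta\ \text{ for all }q\in[k],\qquad\text{and}\qquad\sum_i\mu_i\big(D(\R x_i)-\eta\big)_+^2\le\beta\eta^2 .
\end{equation}

\begin{claim}\label{claim:good}
In the setting of Theorem~\ref{thm:anchored}, $G$ is $(\eps/60)$-good with probability at least $1-\delta$.
\end{claim}

\begin{proof}
Let $\eta=\eps/60$ and fix $H$ of dimension at most $t$. By Lemma~\ref{lm:width}, the width term in Theorem~\ref{thm:deviation} contributes at most $\eta/2$. So, with $c_0=1/(4C_0^2)$,
\[
\Pr[D(H)>\eta+s]\le2e^{-c_0m(\eta^2+s^2)}\qquad\text{for all }s\ge0 .
\]
The first condition in~\eqref{eq:good} therefore fails with probability at most $2ke^{-c_0m\eta^2}\le\delta/2$. Integrating the tail gives $\Ex(D(H)-\eta)_+^2\le\frac2{c_0m}e^{-c_0m\eta^2}\le\beta\delta\eta^2/2$. By Markov's inequality, the second condition fails with probability at most $\delta/2$.
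\end{proof}

The rest of this subsection is deterministic. A \emph{test} is a finite list of triples $(i_\ell,y_\ell,\pi_\ell)$ with $i_\ell\in[n]$, $y_\ell\in\R^t$ and $\pi_\ell\ge0$. Given $\theta\in[0,1]^n$, we form three matrices with two rows for each $\ell$. Writing $i=i_\ell$, these rows are
\[
\begin{array}{c|ccc}
&U_\theta&M_\theta&\tilde M_\theta\\ \hline
\text{first row}&\sqrt{\pi_\ell(1-\theta_i)}\,y_\ell&\sqrt{\pi_\ell(1-\theta_i)}\,x_i&\sqrt{\pi_\ell(1-\theta_i)}\,x_i\\
\text{second row}&\sqrt{\pi_\ell\theta_i}\,y_\ell&\sqrt{\pi_\ell\theta_i}\,x_i&\sqrt{\pi_\ell\theta_i}\,a_i
\end{array}
\]
and we say that both rows \emph{belong to} $i$. Let $P_\theta$ be the orthogonal projection onto the column space of $U_\theta$, and define
\[
E_\theta:=(I-P_\theta)M_\theta,\qquad\tilde E_\theta:=(I-P_\theta)\tilde M_\theta,\qquad\tau_\theta^2:=\sum_\ell\pi_\ell\theta_{i_\ell}\rho_{i_\ell}^2 .
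\]
The second lemma says that a good projection nearly preserves the residual $E_\theta$ for a suitable $\theta$.

\begin{lemma}[\bf Good projections preserve residuals]\label{lm:move}
Suppose $G$ is $\eta$-good with $\eta\le1/6$. For every test and every $\kappa>0$ there is $\theta\in\Theta$ such that
\[
\Delta_t(E_\theta,E_\theta G^\top)\le6\eta\min\{\|E_\theta\|_F,\|E_\theta G^\top\|_F\}+5\tau_\theta+\kappa .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: choosing $\theta$.}
Let $\lambda_\theta:=(\|\tilde E_\theta\|_F^2+\kappa^2)/t$, and give each row $r$ the score
\[
\sigma_r(\theta):=(P_\theta)_{rr}+\|(\tilde E_\theta)_r\|^2/\lambda_\theta .
\]
The scores sum to at most $2t$. The matrix $U_\theta^\top U_\theta$ does not depend on $\theta$. Hence $P_\theta=U_\theta(U_\theta^\top U_\theta)^+U_\theta^\top$, and with it each score, is continuous in $\theta$. Let $s_i(\theta)$ be the total score of the rows that belong to $i$. By Brouwer's theorem, the self-map of $[0,1]^n$ given by
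\[
\theta_i\mapsto\min\big\{1,\ \max\{0,\ \theta_i+s_i(\theta)-2t\mu_i/\beta\}\big\}
\]
has a fixed point $\theta$. We fix this $\theta$ and drop it from the notation.

If $\theta_i>0$, then $s_i\ge2t\mu_i/\beta$. So the support of $\theta$ has $\mu$-measure at most $\beta$, which gives $\theta\in\Theta$. If $\theta_i<1$, then $s_i\le2t\mu_i/\beta$. If $\theta_i=1$, the first rows that belong to $i$ vanish in both $U$ and $\tilde M$, and so have score zero. Thus, for every $i$,
\begin{equation}\label{eq:scores}
\sum_{\text{first rows }r\text{ belonging to }i}\sigma_r\le2t\mu_i/\beta .
\end{equation}
Let $A:=\tilde M/\sqrt\lambda$, with first rows as data rows and second rows as anchor rows. Taking $c=Pe_r$ in~\eqref{eq:ridge} gives $(K_A)_{rr}\le\sigma_r$. Hence $A$ is admissible.

\medskip\noindent\textbf{Step 2: row norms.}
We have $\tilde E_r=\tilde M_r+A^\top c$ for $c=-\sqrt\lambda Pe_r$, and $\|c\|^2+\|\tilde E_r\|^2=\lambda\sigma_r$. Let $H_r=\R x_i$ if $r$ is a first row belonging to $i$. If $r$ is a second row, let $H_r$ be a subspace $W_q$ that contains $\tilde M_r$. Then
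\begin{align*}
\sum_r\big(\|G\tilde E_r\|-\|\tilde E_r\|\big)^2&\le\lambda\sum_rD(H_r)^2\sigma_r&&(\text{Ineq.~\eqref{eq:scaled}})\\
&\le2\eta^2\lambda\sum_r\sigma_r+2\lambda\sum_r\big(D(H_r)-\eta\big)_+^2\sigma_r\\
&\le4\eta^2t\lambda+4\eta^2t\lambda.&&(\text{Ineqs.~\eqref{eq:good} and~\eqref{eq:scores}})
\end{align*}

\noindent\textbf{Step 3: nuclear norms.}
For every vector $c$ we have $\tilde E^\top c=A^\top(\sqrt\lambda(I-P)c)$. So~\eqref{eq:scaled}, with $H=W_1$, gives
\[
\big|\|G\tilde E^\top c\|-\|\tilde E^\top c\|\big|\le\eta\|\tilde E^\top c\|+\eta\sqrt\lambda\,\|c\| .
\]
Let $Z$ have $t$ columns and $\|Z\|_F\le1$. For an orthonormal basis $f_1,\dots,f_t$ of $\R^t$, sum this inequality over $c=Zf_\nu$, using $\sum_\nu\|Zf_\nu\|\le\sqrt t$. We obtain
\[
(1-\eta)\sum_\nu\|\tilde E^\top Zf_\nu\|-\eta\sqrt{t\lambda}\ \le\ \sum_\nu\|G\tilde E^\top Zf_\nu\|\ \le\ (1+\eta)\sum_\nu\|\tilde E^\top Zf_\nu\|+\eta\sqrt{t\lambda}.
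\]
For any matrix $Y$ with $t$ columns, $\|Y\|_*\le\sum_\nu\|Yf_\nu\|$ by the triangle inequality, with equality for a basis of right singular vectors. Minimizing all three expressions over the basis therefore yields
\[
\big|\|G\tilde E^\top Z\|_*-\|\tilde E^\top Z\|_*\big|\le\eta\|\tilde E^\top Z\|_*+\eta\sqrt{t\lambda}\le2\eta\sqrt{t\lambda},
\]
where we used $\|\tilde E^\top Z\|_*\le\|\tilde E\|_F\le\sqrt{t\lambda}$.

\medskip\noindent\textbf{Step 4: moving the points back.}
Steps 2 and 3 give $\Delta_t(\tilde E,\tilde EG^\top)\le3\eta\sqrt{t\lambda}$. Both $\|E-\tilde E\|_F$ and $\|(E-\tilde E)G^\top\|_F$ are at most $\tau$. Therefore $\gamma:=\Delta_t(E,EG^\top)$ satisfies
\[
\gamma\le3\eta(\|E\|_F+\tau+\kappa)+2\tau .
\]
Now substitute $\|E\|_F\le\min\{\|E\|_F,\|EG^\top\|_F\}+\gamma$, and solve for $\gamma$ using $3\eta\le1/2$.
\end{proof}

The third lemma turns a small profile distance into a solution of one signed combination of constraints.

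\begin{lemma}[\bf Alignment]\label{lm:align}
Let $M,M',U$ have the same number of rows, where $U$ has $t$ columns and $M'$ has at least $t$ columns. Let $P$ be the orthogonal projection onto the column space of $U$. Put $E=(I-P)M$, $E'=(I-P)M'$ and $\gamma=\Delta_t(E,E')$. For every $V$ and every diagonal matrix $J$ with diagonal entries $\pm1$, there is $V'$ such that $R=M-UV^\top$ and $R'=M'-UV'^\top$ satisfy
\[
\tr(R'^\top JR')-\tr(R^\top JR)\le3\gamma\|R\|_F+\gamma^2 .
\]
\end{lemma}

\begin{proof}
The columns of $PR$ lie in the column space of $U$, so $R=E+UY^\top$ for some $Y$. Take a polar decomposition $Y=OS$, where $S=(Y^\top Y)^{1/2}$ and $O$ has operator norm at most $1$. Let $Z:=JUS$. Then $\|Z\|_F=\|UY^\top\|_F$, and hence $\|E\|_F^2+\|Z\|_F^2=\|R\|_F^2$.

By the singular value decomposition, there is a matrix $O'$ with $t$ orthonormal columns such that $\langle E'^\top Z,O'\rangle=-\|E'^\top Z\|_*$. Choose $V'$ so that $R'=E'+U(O'S)^\top$. This is possible because the columns of $PM'$ lie in the column space of $U$. Expanding,
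\begin{align*}
\tr(R^\top JR)&=\tr(E^\top JE)+2\langle E^\top Z,O\rangle+\tr(U^\top JUS^2),\\
\tr(R'^\top JR')&=\tr(E'^\top JE')-2\|E'^\top Z\|_*+\tr(U^\top JUS^2).
\end{align*}
The first terms differ by at most $\sum_r|\|E'_r\|^2-\|E_r\|^2|\le\gamma(2\|E\|_F+\gamma)$. Since $\langle E^\top Z,O\rangle\ge-\|E^\top Z\|_*$, the middle term increases by at most $2\gamma\|Z\|_F$. The lemma follows from $2(\|E\|_F+\|Z\|_F)\le3\|R\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchored}]
By Claim~\ref{claim:good} we may assume that $G$ is $(\eps/60)$-good. Fix one of the two directions and a matrix $V$. Consider the closed convex set
\[
\calK:=\left\{(B,Q,\theta):\ B\in\R^{b'\times t},\ Q\succeq B^\top B,\ \theta\in\Theta\right\}.
\]
A matrix $V'\in\R^{(b'+t)\times t}$ gives a pair $(B,Q)$, namely its first $b'$ rows and $V'^\top V'$. Every pair arises in this way, by placing $(Q-B^\top B)^{1/2}$ below $B$. Moreover,
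\[
\|u_i'-V'y\|^2=\|u_i'\|^2-2\langle u_i',By\rangle+y^\top Qy .
\]
Hence, for $i\in[n]$, $y\in\R^t$ and $\omega\in\{\pm1\}$, the function
\[
\psi_{i,y,\omega}:=\omega\left(\|u_i'-V'y\|^2-\|u_i-Vy\|^2\right)-\eps\|u_i-Vy\|^2-\frac{144}\eps\theta_i\rho_i^2
\]
is affine on $\calK$. We need a point of $\calK$ at which all these functions are nonpositive.

We first show that every finite convex combination of them satisfies
\begin{equation}\label{eq:dual}
\inf_{\calK}\ \sum_\ell\pi_\ell\,\psi_{i_\ell,y_\ell,\omega_\ell}\le0 .
\end{equation}
Apply Lemma~\ref{lm:move} to the test $(i_\ell,y_\ell,\pi_\ell)$ and some $\kappa>0$, obtaining $\theta\in\Theta$. Let $(M,M')$ be $(M_\theta,M_\theta G^\top)$ or $(M_\theta G^\top,M_\theta)$, according to the direction, and append $t$ zero columns to $M'$. Apply Lemma~\ref{lm:align} with $U=U_\theta$, giving both rows of index $\ell$ the sign $\omega_\ell$. At the resulting point of $\calK$, the sum in~\eqref{eq:dual} equals
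\[
\tr(R'^\top JR')-\tr(R^\top JR)-\eps\|R\|_F^2-\frac{144}\eps\tau_\theta^2 .
\]
Since $\|(I-P_\theta)M\|_F\le\|R\|_F$, Lemma~\ref{lm:move} gives $\gamma\le\gamma_0+\kappa$, where $\gamma_0:=\frac\eps{10}\|R\|_F+5\tau_\theta$. Furthermore,
\begin{align*}
3\gamma_0\|R\|_F+\gamma_0^2&\le(0.3\eps+0.02\eps^2)\|R\|_F^2+15\tau_\theta\|R\|_F+50\tau_\theta^2\\
&\le\eps\|R\|_F^2+\frac{144}\eps\tau_\theta^2,
\end{align*}
by $15\tau_\theta\|R\|_F\le\frac\eps2\|R\|_F^2+\frac{225}{2\eps}\tau_\theta^2$. The quantities $\|R\|_F$ and $\tau_\theta$ are bounded independently of $\kappa$, so letting $\kappa\to0$ proves~\eqref{eq:dual}.

Next, take finitely many of the functions $\psi$ and any $\kappa>0$. Some point of $\calK$ makes all of them smaller than $\kappa$. Otherwise the image of $\calK$ under these functions, which is convex, could be separated from the open orthant of vectors with all coordinates below $\kappa$. This would give a convex combination that is at least $\kappa$ throughout $\calK$, contrary to~\eqref{eq:dual}.

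The closed subsets $\{\psi_{i,y,\omega}\le\kappa\}$ of $\calK$ thus have the finite intersection property. The $2t$ conditions $\psi_{1,\pm e_\nu,1}\le1$ bound the diagonal of $Q$, hence also $Q$ and $B$, so they define a compact set. Therefore all these closed sets, over all $i,y,\omega$ and $\kappa>0$, have a common point. This point satisfies~\eqref{eq:anchored}.
\end{proof}

\subsection{Proof of the main technical Lemma~\ref{lm:width}}\label{sec:width}

We start with a known formula for the expected projection of a determinantal sample~\cite{MDK20,DKM20}, and include its short proof.

\begin{lemma}[\bf Expected projection]\label{lm:projection}
Let $B$ be a matrix with $d$ columns, let $L=BB^\top$, and draw $S$ as in Theorem~\ref{thm:dpp}. Let $\Pi_S$ be the orthogonal projection onto the span of the rows of $B$ indexed by $S$. Then for every $g\in\R^d$,
\[
(Bg)^\top(I+L)^{-1}Bg=\Ex_S\|\Pi_Sg\|^2 .
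\]
\end{lemma}

\begin{proof}
Let $L'=B(I+gg^\top)B^\top$. The formula for the determinant of a rank-one update gives
\[
\det(I+L')=\det(I+L)\left(1+(Bg)^\top(I+L)^{-1}Bg\right),\qquad\det L'_S=\det L_S\cdot\left(1+\|\Pi_Sg\|^2\right).
\]
In the second identity both sides vanish if the rows in $S$ are dependent. Sum the second identity over $S$ and compare it with the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:width}]
Let $H^+=H+W_1+\dots+W_k$ if $k\le t$, and $H^+=H$ otherwise. Then $\dim H^+\le t+t\min\{t,k\}$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $H^+$.

Take $v\in T(H)$, with $A$ and $c$ as in Definition~\ref{def:soft}. Put $B=A\Pi$ and $L=BB^\top$. Then $\Pi v=B^\top c$, so $c^\top(I+L)c\le1$. By Cauchy--Schwarz and Lemma~\ref{lm:projection},
\begin{equation}\label{eq:support}
\langle g,v\rangle\le\|(I-\Pi)g\|+\langle Bg,c\rangle\le\|(I-\Pi)g\|+\left(\Ex_S\|\Pi_Sg\|^2\right)^{1/2}.
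\end{equation}
The first term has expectation at most $\sqrt{\dim H^+}=O(\sqrt\Lambda)$. We bound the second term by a function of $g$ that does not depend on $A$.

\medskip\noindent\textbf{The law of the labels.}
Since $L\preceq AA^\top$, we have $K_B\preceq K_A$. In particular, $\Ex|S|\le2t$. Let $\mathcal I(S)\subseteq[n]$ and $\mathcal J(S)\subseteq[k]$ be the sets of labels of the data rows and of the anchor rows in $S$. If $k\le t$, the anchor rows of $B$ vanish, so $\mathcal J(S)$ is empty almost surely.

Let $p_i:=\min\{1,2t\mu_i/\beta\}$ and $p:=\sum_ip_i\le\min\{n,2t/\beta\}$. We claim that, for all $\mathcal I$ and $\mathcal J$,
\begin{equation}\label{eq:domination}
\Pr[\mathcal I(S)=\mathcal I,\ \mathcal J(S)=\mathcal J]\le\prod_{i\in\mathcal I}p_i .
\end{equation}
Indeed, on this event $S$ contains a data row with label $i$ for each $i\in\mathcal I$ with $p_i<1$. Take a union bound over the choices of these rows. By Theorem~\ref{thm:dpp}, the result is at most the product, over these $i$, of the sum of $(K_A)_{rr}$ over the data rows with label $i$. By admissibility each factor is at most $p_i$.

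\medskip\noindent\textbf{Change of measure.}
This step is the usual PAC-Bayesian argument; see, e.g.,~\cite{Cat07}. Let $\chi_{\mathcal I,\mathcal J}(g)$ be the squared length of the projection of $g$ onto the subspace
\[
\Pi\Big(\Span\{x_i:i\in\mathcal I\}+\sum_{q\in\mathcal J}W_q\Big).
\]
Then $\|\Pi_Sg\|^2\le\chi_{\mathcal I(S),\mathcal J(S)}(g)$. Put $\alpha_1:=1+\ln(2+p/t)$ and $\alpha_2:=t+\ln k$, and define
\[
\Phi(g):=\sum_{\mathcal I\subseteq[n]}\sum_{\mathcal J\subseteq[k]}\Big(\prod_{i\in\mathcal I}p_i\Big)\exp\Big(\tfrac14\chi_{\mathcal I,\mathcal J}(g)-\alpha_1|\mathcal I|-\alpha_2|\mathcal J|\Big).
\]
The function $\Phi$ does not depend on $A$. By Jensen's inequality and~\eqref{eq:domination},
\[
\Ex_S\Big[\tfrac14\|\Pi_Sg\|^2-\alpha_1|\mathcal I(S)|-\alpha_2|\mathcal J(S)|\Big]\le\ln\Phi(g).
\]
So, for every $g$ and every admissible $A$,
\begin{equation}\label{eq:uniform}
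\Ex_S\|\Pi_Sg\|^2\le4\ln\Phi(g)+8t\alpha_1+8t\alpha_2\cdot\mathbf 1\{k>t\}.
\end{equation}

Finally, $\chi_{\mathcal I,\mathcal J}(g)$ is a chi-squared variable with $\nu\le|\mathcal I|+t|\mathcal J|$ degrees of freedom, and $\Ex e^{\chi^2_\nu/4}=2^{\nu/2}\le e^\nu$. Hence
\[
\Ex_g\Phi(g)\le\prod_{i\in[n]}\left(1+p_ie^{1-\alpha_1}\right)\cdot\left(1+e^{t-\alpha_2}\right)^k\le\exp\Big(\frac p{2+p/t}+1\Big)\le e^{t+1}.
\]
By concavity, $\Ex_g\ln\Phi(g)\le t+1$. The right-hand side of~\eqref{eq:uniform} thus has expectation $O(\Lambda)$. Together with~\eqref{eq:support} and the concavity of the square root, this proves the lemma.
\end{proof}

\subsection{Consequences for shape fitting}

Let $GX$ be the dataset with points $Gx_i$ and weights $w_i$.

\begin{corollary}[\bf Shapes, partitions and solutions]\label{cor:costs}
On the event of either part of Theorem~\ref{thm:main}, the following hold.
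\begin{enumerate}
\item Let $C=\bigcup_{q\in[k]}C_q$, where $C_q$ is a nonempty closed subset of a $j$-flat $F_q\subseteq\R^d$, and let $C'=\bigcup_q\phi_{F_q}(C_q)$. Then $\cost_z(GX,C')^{1/z}\in(1\pm2\eps)\cost_z(X,C)^{1/z}$.
\item For every partition $\calP$ into $k$ parts, $\cost_z(GX,\calP)^{1/z}\in(1\pm2\eps)\cost_z(X,\calP)^{1/z}$.
\item From an $\alpha^z$-approximate solution for $GX$, one obtains a $((1+5\eps)\alpha)^z$-approximate solution for $X$ by solving $k$ convex regression problems.
\end{enumerate}
\end{corollary}

\begin{proof}
Given $k$ flats in either space, let $\bar h_i$ be the largest of the $k$ corresponding numbers $h_i$. Then $(\sum_iw_i\bar h_i^z)^{1/z}\le\eps\OPT_z^{1/z}$.

For part 1, Definition~\ref{def:terminal} gives $|d(Gx_i,C')-d(x_i,C)|\le\eps\,d(x_i,C)+\bar h_i$. Now use Minkowski's inequality and $\OPT_z\le\cost_z(X,C)$.

For part 2, take the best flats for $\calP$ in one space, map them by $\phi$, and delete the $t$ extra coordinates. This yields $j$-flats in the other space, and the deletion does not increase distances to the data. Minkowski's inequality gives
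\begin{align*}
\cost_z(GX,\calP)^{1/z}&\le(1+\eps)\cost_z(X,\calP)^{1/z}+\eps\OPT_z^{1/z},\\
\cost_z(X,\calP)^{1/z}&\le(1+\eps)\cost_z(GX,\calP)^{1/z}+\eps\OPT_z^{1/z}.
\end{align*}
Since $\OPT_z\le\cost_z(X,\calP)$, the claim follows.

For part 3, assign each $Gx_i$ to its nearest flat of the given solution, and let $y_i\in\R^j$ be the affine coordinates of its projection onto that flat. In each cluster, minimize the convex function $\sum_iw_i\|x_i-f(y_i)\|^z$ over affine maps $f:\R^j\to\R^d$. The maps $\phi$, with the extra coordinates deleted, provide candidates for $f$. By part 2, the $z$-th root of the resulting cost is at most $((1+\eps)(1+2\eps)\alpha+\eps)\OPT_z^{1/z}\le(1+5\eps)\alpha\OPT_z^{1/z}$.
\end{proof}

\begin{remark}[\bf Transferring coresets]\label{rem:coreset}
With slack $0$, each distance $d(x_i,C)$ in part 1 is preserved up to a factor $1\pm\eps$, for all $k$ at once. Suppose that $z$ is constant and that a reweighted subset of $GX$ preserves the cost of every union of $k$ $j$-flats in $\R^{m+t}$ up to a factor $1\pm\eps$. Then the corresponding subset of $X$ does so in $\R^d$ up to a factor $1\pm O(\eps)$. The subset may depend on $G$.
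\end{remark}

The next corollary gives the common map asked for in~\cite[Section 7]{HV20}, when the second dataset is chosen independently of $G$. The map depends on both datasets.

\begin{corollary}[\bf One map for two datasets]\label{cor:two}
Let $X_1,X_2$ be datasets in $\R^d$, let $z\geq 1$ be constant, and let $G$ be a Gaussian projection to $m=O(\eps^{-2}\log\frac k{\eps\delta})$ dimensions. With probability at least $1-\delta$, there is a map $\phi:\R^d\to\R^{m+1}$ such that, for every set $C$ of $k$ points and both $Y\in\{X_1,X_2\}$,
\[
\cost_z(GY,\phi(C))^{1/z}\in(1\pm2\eps)\cost_z(Y,C)^{1/z}.
\]
\end{corollary}

\begin{proof}
Anchor each dataset as in the proof of Theorem~\ref{thm:main}, with $j=0$. Apply Theorem~\ref{thm:anchored} to their concatenation, using all $2k$ anchor subspaces, half of each vector $\mu$, and $\beta/2$. Then each $\theta\in\Theta$ satisfies $\sum_i\mu_i\theta_i\le\beta$ on each dataset, for its own vector $\mu$. The slack calculation and Corollary~\ref{cor:costs}(1) therefore apply to both datasets with the same maps. Rescaling $\delta$ by a constant completes the proof.
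\end{proof}

\section{Dimension lower bounds}

Call a random matrix $\Psi\in\R^{m\times d}$ \emph{$\eps$-faithful} if, for every dataset $X$ with unit weights, with probability at least $0.9$,
\[
\cost_z(\Psi X,\calP)^{1/z}\in(1\pm\eps)\cost_z(X,\calP)^{1/z}\qquad\text{for all partitions $\calP$ into $k$ parts}.
\]

\begin{theorem}[\bf Dimension lower bound]\label{thm:lower}
Let $z\ge1$, $j,k\ge1$, $\eps\in(0,0.01)$, and $d\ge Cjk/\eps^2$ for a sufficiently large absolute constant $C$. Suppose that $\Psi$ is $\eps$-faithful, and that either $k\ge3$ or $\Psi$ is a Gaussian projection. Then $m=\Omega(\eps^{-2}j(\min\{j,k\}+\log k))$.
\end{theorem}

\noindent
For a finite multiset $Q$, let $\fit(Q):=\min_F(\sum_{x\in Q}d^z(x,F))^{1/z}$, where $F$ ranges over $j$-flats. This is a continuous function of the points of $Q$.

\begin{lemma}[\bf Faithful maps preserve sparse sums]\label{lm:sparse}
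Let $\Psi$ be $\eps$-faithful. Let $Y$ be a union of $k-1$ linear subspaces of dimension at most $j$, with $\dim\Span(Y)\ge j+1$. With probability at least $0.9$, we have $\|\Psi v\|\in(1\pm\eps)\|v\|$ for every sum $v$ of at most $j+1$ vectors of $Y$.
\end{lemma}

\begin{proof}
Enumerate a countable dense subset of $Y$, and let $X_N$ consist of $N$ copies of each of its first $N$ points. Given $Q\subseteq X_N$, make $Q$ one cluster and divide the other points among the $k-1$ subspaces. These $k-1$ clusters have zero cost before and after applying $\Psi$. Hence, with probability at least $0.9$,
\begin{equation}\label{eq:fit}
\fit(\Psi Q)\in(1\pm\eps)\fit(Q)
\end{equation}
for all $Q\subseteq X_N$. These events decrease with $N$, so their intersection has probability at least $0.9$. On it, by continuity, \eqref{eq:fit} holds for all finite multisets in $Y$.

Take linearly independent $v_0,\dots,v_j\in Y$, with linear span $W$ and affine hull $F$. Let $Q$ consist of the origin and $N$ copies of each $v_r$. As $N\to\infty$, $\fit(Q)$ tends to $d(0,F)>0$, and $\fit(\Psi Q)$ tends to the least distance from the origin to a $j$-flat containing all $\Psi v_r$. Indeed, the optimal flats meet a fixed ball, so a subsequence of them converges, and the limit contains the repeated points. If the vectors $\Psi v_r$ were dependent, the second limit would be zero. So $\Psi$ is injective on $W$, and $d(0,\Psi F)\in(1\pm\eps)d(0,F)$.

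Let $f$ be a linear functional on $W$ with $f(v_r)\ne0$ for all $r$. Applying the above to the vectors $v_r/f(v_r)\in Y$ gives
\[
\min\{\|\Psi v\|:v\in W,\ f(v)=1\}\in(1\pm\eps)\min\{\|v\|:v\in W,\ f(v)=1\}.
\]
The two minima are the reciprocals of the dual norms of $f$ for the norms $\|\Psi v\|$ and $\|v\|$ on $W$. Such functionals are dense, so by duality $\|\Psi v\|\in(1\pm\eps)\|v\|$ on $W$. Every sum of at most $j+1$ vectors of $Y$ lies in some such $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the fact that the median of $\chi^2_\nu$ lies between $0.4\nu$ and $\nu$.

\medskip\noindent\textbf{Case $k\ge3$.}
Let $N=(k-2)j$. In $\R^{1+N}$, single out the basis vector $e_0$ and divide the other coordinates into $k-2$ blocks of size $j$. Let $T$ be the set of unit vectors supported on at most $j$ blocks. Let $\Gamma\in\R^{d\times(1+N)}$ have independent $N(0,1/d)$ entries. By the assumption on $d$, it preserves all norms up to a factor $1\pm\eps$ with probability at least $0.99$.

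Apply Lemma~\ref{lm:sparse} to the images under $\Gamma$ of $\R e_0$ and of the $k-2$ blocks. By averaging, there is a fixed matrix $\Psi$ such that, with probability at least $0.89$ over $\Gamma$, the matrix $B=\Psi\Gamma$ preserves the norms of $e_0$ and of all $e_0\pm v$, $v\in T$, up to a factor $(1\pm\eps)^2$. By polarization, in this event
\begin{equation}\label{eq:polar}
\|Be_0\|^2\ge1/2\qquad\text{and}\qquad\langle Be_0,Bv\rangle\le5\eps\ \text{ for all }v\in T .
\end{equation}
The columns of $B$ are distributed as $\Sigma^{1/2}g_0,\dots,\Sigma^{1/2}g_N$, where $\Sigma=\Psi\Psi^\top/d$ and the $g_r\sim N(0,I_m)$ are independent. Hence $\langle Be_0,Bv\rangle=\|\Sigma g_0\|\langle g,v\rangle$ for a standard Gaussian vector $g\in\R^N$. Also $\|Be_0\|^2\le\|g_0\|\|\Sigma g_0\|$, and $\|g_0\|^2\le10m$ with probability at least $0.9$. Combining these facts with~\eqref{eq:polar},
\[
\Pr\Big[\sup_{v\in T}\langle g,v\rangle^2\le1000\,\eps^2m\Big]\ge0.79 .
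\]

It remains to bound the median of this supremum from below. Using the first $\min\{j,k-2\}$ blocks, the median is at least $0.4\,j\min\{j,k-2\}$. Next, $T$ contains all $j$-sparse unit vectors of $\R^N$. Divide the coordinates into $j$ groups of size $k-2$. In each group, the largest squared coordinate of $g$ is $\Omega(\log k)$ with probability at least $0.9$. By Markov's inequality, this happens in at least half of the groups with probability at least $0.8$. So the median is also $\Omega(j\log k)$, and the bound follows.

\medskip\noindent\textbf{Case $k\le2$.}
Here $\Psi=G$, and we must show $m=\Omega(j/\eps^2)$. We use the partition with one nonempty part. Let $W$ be a subspace of dimension $t=j+1$, and let $x$ be uniform on its unit sphere. An optimal flat for $x$ can be taken to be a hyperplane of $W$. By symmetry and convexity, every hyperplane through the origin is optimal. Let $\sigma$ be the least value of $\|Gv\|$ over unit vectors $v\in W$. The image of the hyperplane orthogonal to a minimizing $v$ shows that $G$ multiplies the optimal expected cost by at most $\sigma^z$. For a sufficiently fine finite approximation of the uniform measure, faithfulness therefore implies $\sigma\ge1-2\eps$ with probability at least $0.9$. In particular $m\ge t$.

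By bidiagonalization~\cite{Sil85}, the Gram matrix of $G|_W$ is orthogonally similar to a matrix with leading block
\[
\begin{pmatrix}a^2&ab\\ab&b^2+c^2\end{pmatrix},
\]
where $ma^2$, $mb^2$ and $mc^2$ are independent and distributed as $\chi^2_m$, $\chi^2_j$ and $\chi^2_{m-1}$. With probability at least $1/8$ we have $a^2\le1$, $c^2\le1$ and $b^2\ge0.4j/m$. This event meets the event $\sigma^2\ge1-4\eps$. On their intersection, the block minus $(1-4\eps)I$ is positive semidefinite, so
\[
(1-4\eps)b^2\le a^2b^2\le4\eps(b^2+4\eps).
\]
Thus $b^2\le18\eps^2$, and $m\ge j/(45\eps^2)$.
\end{proof}

\end{document}
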